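# Beating greedy for monotone submodular maximization over two matroids with nearly linear query complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We maximize a monotone submodular function over the common independent sets of two matroids on $n$ elements, using value and independence oracles. To our knowledge, nearly linear query complexity was previously known only up to the greedy ratio $1/3$. We give two randomized algorithms that go further.

The first has expected ratio $4/11$ on every instance and uses $O(n\log(2n))$ queries. The second has expected ratio $1/2-\varepsilon$ and uses $(K/\varepsilon)^{O(1/\varepsilon)}\,n\log^2(2n)$ queries when the ground set is a union of $K$ independent sets in each matroid. For fixed $K$ and $\varepsilon$, this attains the ratio of the $n^{O(1/\varepsilon)}$ local search of Lee, Sviridenko and Vondrák at nearly linear cost. The second algorithm runs a weighted auction on random samples. Its analysis shows that a large improvement to a common independent set always survives sampling.

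## 1 Linear weights, submodular values, and the main statements

Terao's auction algorithm [1], which builds on Huang and Kobayashi [2], finds a $(1-\eta)$-approximate maximum-weight common independent set with $O(n\eta^{-2}\log^2(2n))$ independence queries. We ask how much of this speed remains when the weights are replaced by a monotone submodular function $f$. We assume that $f(\emptyset)=0$ and that $f$ can be evaluated on every subset. A *query* is a call to the value oracle or to an independence oracle.

Nearly linear query complexity is known for one matroid [7]. For two matroids, greedy has ratio $1/3$ [3], and its nearly linear implementation has ratio $1/3-\varepsilon$ [4]. Lee, Sviridenko and Vondrák [5] reach $1/2-\varepsilon$ by enumerating $n^{O(1/\varepsilon)}$ exchanges; see [6] for a recent extension.

**Theorem 1.** *For any two matroids and any monotone submodular $f$, a randomized algorithm using $O(n\log(2n))$ queries returns a common independent set of expected value at least $\frac4{11}\mathrm{OPT}$.*

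**Theorem 2.** *Let $0<\varepsilon\le 1/10$. Suppose that, after loops are removed, the ground set is a union of $K$ independent sets in each of the two matroids. For any monotone submodular $f$, a randomized algorithm using*
$$(K/\varepsilon)^{O(1/\varepsilon)}\,n\log^2(2n)$$
*queries returns a common independent set of expected value at least $(1/2-5\varepsilon)\mathrm{OPT}$. The algorithm does not need to know $K$.*

Taking $K=n$ recovers a bound of the form in [5]. We do not obtain ratio $1/2-\varepsilon$ at nearly linear cost on all instances. The constant hidden in Theorem 1 is large.

Marginal values cannot simply be passed to the auction as weights, because the selected elements may overlap. On a sparse random sample this overlap costs little, but sampling destroys most exchanges. Theorem 2 rests on the fact that enough of them survive. Let $X$ and $O$ be disjoint common independent sets, and let $R$ keep each element of $O$ with probability $\tau$. For nonnegative weights $w$, we show that the optimum weight within $X\cup R$ satisfies
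$$\mathbb E\,\mathrm{opt}(X\cup R)-w(X)\ \ge\ \tfrac12(\tau/2)^{1/\varepsilon}\big((1-\varepsilon)w(O)-w(X)\big).\tag{1}$$
The proof uses prices and never decomposes $X\triangle O$ into paths.

Theorem 1 uses a non-oblivious potential of the kind introduced by Filmus and Ward [8], and tests random elements as Buchbinder and Feldman do [9]. Such a potential rewards redundancy. With two matroids, one insertion can evict both copies of a redundant element. We show that this does limited damage unless two optimal elements evict the same pair, and we search for those pairs directly. As in the auction, evictions are found by looking for cheap elements of a circuit.

## 2 Notation and a reduction used by both algorithms

### 2.1 Marginal values and exchanges

Let $M_i=(E,\mathcal I_i)$ have rank function $r_i$, for $i\in\{1,2\}$, and discard all loops. Write $f(A\mid S)=f(A\cup S)-f(S)$. Let $S[t]$ contain each element of $S$ independently with probability $t$. Submodularity gives $\mathbb E f(S[t])\ge tf(S)$.

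The *incremental weight* of an element of an ordered set $S$ is its marginal value given its predecessors. These weights satisfy $w(S)=f(S)$, and $w(Y)\le f(Y)$ for $Y\subseteq S$.

Suppose $X\in\mathcal I_i$ and $X+e\notin\mathcal I_i$, and let $C_i(X,e)$ be the circuit in $X+e$. For $Z\subseteq X$, the set $X-Z+e$ is independent exactly when $Z$ meets this circuit. Binary search therefore finds the first circuit element in any ordered subset of $X$ with $O(\log(2n))$ queries [15].

We use Brualdi's exchange lemma [17] in the following form. If $X,O\in\mathcal I_i$, then the elements $o\in O\setminus X$ with $X+o\notin\mathcal I_i$ have distinct *partners*
$$s_i(o)\in C_i(X,o)\cap(X\setminus O).$$

### 2.2 Bounding the singleton values

The next reduction serves the same purpose as the random greedy preprocessing in [10]. It uses subsampled greedy selection, as in [11].

**Lemma 3.** *Let $0<\delta<1/2$. With $O(n\log(2n))$ queries one can compute a random common independent set $T$ and a number $U$ with the following properties, where $u(e)=f(e\mid T)$.*

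1. *Every $I\in\mathcal I_1\cap\mathcal I_2$ has $u(I)\le U$, and $\mathbb E\,U\le5\,\mathrm{OPT}/\delta$.*
2. *The best common independent superset of $T$ has expected value at least $(1-2\delta)\mathrm{OPT}$.*

*Proof.* Let $\theta_0=\max_ef(\{e\})\le\mathrm{OPT}$, and start with $B=T=\emptyset$. Scan $E$ once for each threshold $\theta=\theta_02^{-j}$, where $0\le j\le\lceil\log_2n\rceil$. Suppose $e\notin B$, the set $B+e$ is common independent, and $f(e\mid T)\ge\theta$. Then record $y(e)=f(e\mid T)$, add $e$ to $B$, and add it to $T$ with probability $\delta$. Finally set $U=4y(B)+\theta_0$. Since $\delta\,\mathbb Ey(B)=\mathbb Ef(T)\le\mathrm{OPT}$, the bound on $\mathbb E\,U$ follows.

After the scan for $\theta$, every $e$ with $u(e)\ge\theta$ is spanned by $B$ in one of the matroids. Hence a common independent set $I$ has at most $2|\{b\in B:y(b)\ge\theta\}|$ such elements. Rounding $u$ down to the thresholds gives $u(I)\le4y(B)+\theta_0$.

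For the second statement, give an optimum $O$ incremental weights $w$, and put $O^t=\{o\in O:w(o)>t\}$. For $S\in\mathcal I_i$, the heaviest subset of $O\setminus S$ that is independent in $M_i/S$ has weight $w(O)-\Lambda_i(S)$, where
$$\Lambda_i(S)=\int_0^\infty\big(|O^t|+|S|-r_i(O^t\cup S)\big)\,dt\ \le\ w(O).$$
Adding $b$ to $S$ increases $\Lambda_i$ by the measure of those $t$ for which $O^t\cup S$ spans $b$. This increment is nondecreasing in $S$. Since $T\subseteq B$ at all times,
$$\mathbb E\Lambda_i(T)\le\delta\,\mathbb E\Lambda_i(B)\le\delta\,\mathrm{OPT}.$$
Intersect the two heaviest subsets for $S=T$ and add the result to $T$. ∎

The *reduced instance* has matroids $M_i/T$ and objective $f(\cdot\mid T)$. We discard its loops and its elements with $u(e)=0$; if nothing remains, we return $T$. A reduced solution of expected value at least $\alpha$ times the reduced optimum minus $\zeta U$, with $0\le\alpha\le1$, gives the ratio
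$$\alpha(1-2\delta)-5\zeta/\delta\tag{2}$$
on the original instance.

From Section 4 onward, $f$, $E$, $n$ and $\mathrm{OPT}$ refer to the reduced instance, and $O$ denotes an optimum of it. There, $u(e)=f(\{e\})$ and $\mathrm{OPT}\le U$.

## 3 The sampling bound from extreme prices

Let $\mathrm{opt}(S)$ be the maximum weight of a common independent subset of $S$.

**Lemma 4.** *Let $X,O$ be disjoint common independent sets, let $w\ge0$, and let $0<\tau\le1$ and $0<\varepsilon\le1/2$. Then (1) holds for $R=O[\tau]$.*

*Proof.* Restrict both matroids to $X\cup O$. For a vector $a\ge0$, put
$$V_i(a)=\max_{I\in\mathcal I_i}a(I)=\int_0^\infty r_i(\{a>t\})\,dt.$$
Given $S$ and prices $a$, define utilities $b=(w-a)^+$ on $S$ and $b=0$ elsewhere. Let $D_S(a)=V_1(a)+V_2(b)$. The weight-splitting theorem [12, 13] states that $\min_{a\ge0}D_S(a)=\mathrm{opt}(S)$.

**Extreme prices.** Let $\mathrm{opt}_e(S)$ be the maximum weight of a common independent $I\subseteq S-e$ with $I+e\in\mathcal I_1$, and put
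$$a_S(e)=\mathrm{opt}(S)-\mathrm{opt}_e(S).$$
This is the analogue of the largest Walrasian price vector [14]. We check that it minimizes $D_S$.

The integral formula shows that $D_S(a\vee a')+D_S(a\wedge a')\le D_S(a)+D_S(a')$. So the minimizers are closed under coordinatewise maximum. Every minimizer satisfies $\mathrm{opt}_e(S)\le D_S(a)-a(e)$, and hence $a\le a_S$. It remains to find, for each $e$, a minimizer with $a(e)\ge a_S(e)$.

Add to $S$ an element $e'$ of weight $a_S(e)$ that is parallel to $e$ in $M_1$ and a coloop in $M_2$. The optimum does not change. Take optimal $a',b'$ for the enlarged instance, delete $e'$, and give $e$ the price $\max\{a'(e),a'(e')\}$. The resulting vector $a$ has $D_S(a)\le\mathrm{opt}(S)-b'(e')$. Thus $a$ is a minimizer and $b'(e')=0$, which gives $a(e)\ge a_S(e)$.

Now fix $z\in[\tau/2,\tau]$. Let $S=X\cup O[z]$ and $a=a_S$, and let $b$ be the corresponding utilities. Put $\varphi(z)=\mathbb E\,\mathrm{opt}(S)-w(X)$. Then $\varphi(z)$ is the sum of the three nonnegative slacks
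$$\xi_1=\mathbb E[V_1(a)-a(X)],\qquad \xi_2=\mathbb E[V_2(b)-b(X)],\qquad \xi_3=\mathbb E\sum_{s\in X}(a(s)-w(s))^+.$$

**Averaging on a logarithmic scale.** Define $h(0)=0$ and
$$h(q)=\Big(1-\varepsilon\frac{\log(1/q)}{\log(2/\tau)}\Big)^+,\qquad h^*(q)=1-h(1-q).$$
Both functions are nondecreasing from $0$ to $1$ on $[0,1]$, with Lipschitz constant at most $L=(2/\tau)^{1/\varepsilon}$. Also $h(zq)\ge h(q)-\varepsilon$.

For a bounded random variable $Y\ge0$, define the distorted expectation [16]
$$H[Y]=\int_0^\infty h(\Pr[Y>t])\,dt,$$
and define $H^*$ from $h^*$ in the same way. The definitions give the following facts for any constant $c\ge0$.

- (a) $H[Y]\le H[Y']+L\,\mathbb E(Y-Y')^+$, and likewise for $H^*$.
- (b) $H^*[\min\{Y,c\}]+H[(c-Y)^+]=c$.
- (c) If $Y\le c$ and $\chi$ is an independent Bernoulli variable of mean $z$, then $H[\chi Y]\ge H[Y]-\varepsilon c$.

Fix $t$ and put $q_t(e)=\Pr[a(e)>t]$. For the level set $Z=\{q_t>y\}$,
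$$|O\cap Z|-|X\cap Z|\le r_1(Z)-|X\cap Z|,$$
and the right side is nonnegative. Multiply by $(h^*)'(y)\in[0,L]$ and integrate over $y$. This gives
$$\sum_{o\in O}h^*(q_t(o))-\sum_{s\in X}h^*(q_t(s))\le L\big(V_1(q_t)-q_t(X)\big).$$
Here $V_1(q_t)\le\mathbb E\,r_1(\{a>t\})$, so the right side integrates over $t$ to at most $L\xi_1$. The same argument applies to $b$, $h$ and $M_2$. Using (a) and (b) on the elements of $X$, we obtain
$$\sum_{o\in O}\big(H^*[a(o)]+H[b(o)]\big)\le\sum_{s\in X}\big(H^*[a(s)]+H[b(s)]\big)+L(\xi_1+\xi_2)\le w(X)+L\varphi(z).\tag{3}$$

**The averaged prices nearly cover $O$.** For $o\in O$, let
$$\bar a=a_{S-o}(o),\qquad \Delta_o=\mathrm{opt}(S+o)-\mathrm{opt}(S-o),\qquad \chi=\mathbf 1[o\in S].$$
The first two variables are independent of $\chi$. Since $\mathrm{opt}_o$ ignores $o$, we have $a(o)=\bar a+\chi\Delta_o$ and $b(o)=\chi\,(w(o)-\bar a-\Delta_o)^+$. Facts (a)–(c) now give
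$$H^*[a(o)]+H[b(o)]\ge(1-\varepsilon)w(o)-Lz\,\mathbb E\Delta_o.$$
Moreover $\sum_o\mathbb E\Delta_o=\varphi'(z)$. Combining this with (3),
$$(1-\varepsilon)w(O)-w(X)\le L\,(z\varphi(z))'.$$
Integrating over $z\in[\tau/2,\tau]$ and using $\varphi\ge0$ proves (1). ∎

## 4 One auction on each sample

We prove Theorem 2. Apply Lemma 3 with $\delta=\varepsilon$. The vector with all entries $1/K$ lies in both original matroid polytopes. By Edmonds' theorem [12], it is a convex combination of common independent sets, so $u(E)\le KU$. Set
$$\tau=\min\{1,\varepsilon^2U/u(E)\}\ge\varepsilon^2/K,\qquad\theta=\tfrac12(\tau/2)^{1/\varepsilon}.$$
Start with $X=\emptyset$ and perform $\lceil\log(1/\varepsilon)/(2\theta)\rceil$ rounds of the following form.

1. Sample $R=(E\setminus X)[\tau]$.
2. Give $X\cup R$ incremental weights $w$, listing $X$ first and then $R$ in a fixed order.
3. Run the auction of [1] on $X\cup R$ with accuracy $\eta=\varepsilon\theta$. Replace $X$ by its output $X'$.

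The query count is as stated. Every common independent $Y\subseteq X\cup R$ has $w(Y)\le f(Y)\le\mathrm{OPT}$, so
$$f(X')\ge\mathrm{opt}(X\cup R)-\varepsilon\theta\,\mathrm{OPT}.$$

Condition on $X$ and on $R'=R\setminus O$. For $o\in O\setminus X$, let $\hat w(o)$ be its marginal value given $X\cup R'$ and all earlier elements of $O$. This number does not depend on $R\cap O$, and $\hat w(o)\le w(o)$ whenever $o\in R$. Furthermore,
$$\hat w(O\setminus X)\ge\mathrm{OPT}-f(X)-u(R').$$
Apply Lemma 4 to $X$ with weights $w$ and to $O\setminus X$ with weights $\hat w$. Since $w(X)=f(X)$ and $\mathbb E\,u(R')\le\varepsilon^2U$,
$$\mathbb E\,[\,\Gamma-f(X')\mid X\,]\le(1-2\theta)\big(\Gamma-f(X)\big),\qquad\Gamma=\tfrac12\big((1-2\varepsilon)\mathrm{OPT}-\varepsilon^2U\big).$$
The final expected value is therefore at least $(1/2-3\varepsilon/2)\mathrm{OPT}-\varepsilon^2U/2$. By (2), the ratio on the original instance is at least $1/2-5\varepsilon$. ∎

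## 5 The algorithm for arbitrary instances

### 5.1 The potential and its properties

Fix a small constant $\gamma\le1/10$, and put
$$\beta=1+\gamma,\qquad k=\lceil\gamma^{-2}\rceil+1,\qquad\lambda=1/(8k),\qquad\rho=2.748<11/4.$$
Let $\sigma$ be uniform on $[1-\gamma,1]$, and let $\bar f(S)=\mathbb Ef(S[\sigma])$. This function is monotone submodular, and $(1-\gamma)f\le\bar f\le f$. Let $\nu$ be the probability measure with density $3/4$ on $[0,3/7]$ and an atom of mass $19/28$ at $1$. The potential is
$$g(S)=\int\frac{\mathbb E\bar f(S[t])}{t}\,\nu(dt).$$
It is monotone submodular and has three further properties.

(i) For $e\notin S$, with $t$ drawn from $\nu$,
$$g(e\mid S)=\mathbb E\bar f(e\mid S[t])=\mathbb E\big[\sigma f(e\mid S[\sigma t])\big].$$
The last random variable lies in $[0,u(e)]$. For $B$ disjoint from $S$, we have $g(B\mid S)\ge\mathbb E\bar f(B\mid S[t])$.

(ii) For $e\notin S$,
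$$\sum_{s\in S}\big(g(e\mid S-s)-g(e\mid S)\big)\le u(e)/\gamma.$$
Indeed, let $m(z)=\mathbb Ef(e\mid S[z])$. The sum equals $\mathbb E[-\sigma^2t\,m'(\sigma t)]$, and integration over $\sigma$ bounds it by $m(0)/\gamma$. The same sum is the total decrease of the marginals $g(s\mid S-s)$ when $e$ is inserted.

(iii) For disjoint $Z,S$ not containing $e$,
$$\mathbb E\,g(e\mid Z\cup S[1-\lambda])\le g(e\mid Z\cup S)+\gamma u(e).$$
Indeed, by (ii), the derivative of $y\mapsto\mathbb Eg(e\mid Z\cup S[y])$ is at least $-u(e)/(\gamma y)$.

For the current solution $X$ and distinct $s,s'\in X$, write
$$\ell(s)=g(s\mid X-s),\qquad\omega(s,s')=g(s\mid X-s-s')-\ell(s).$$
The *overlap* $\omega$ is symmetric and lies between $0$ and $\min\{u(s),u(s')\}$. Removing both elements costs $\ell(s)+\ell(s')+\omega(s,s')$. The measure $\nu$ is chosen for the next lemma, which is proved in Appendix A.

**Lemma 5.** *Give each $s\in X$ a charge of at most*
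$$2\ell(s)+\tfrac12\omega(s,a)+\tfrac12\omega(s,b)\qquad\text{or}\qquad\tfrac32\ell(s)+\tfrac34\omega(s,a),$$
*where $a,b\in X-s$ are distinct and may depend on $s$. Overlap terms may be absent. Then, with $t\sim\nu$, the total charge plus $\mathbb E\bar f(X[t])$ is at most $\rho f(X)$.*

### 5.2 Prices and the two kinds of step

We estimate marginals of $g$ by sampling, using (i). Until Section 7, assume that each estimate of $g(e\mid S)$ has error at most $\gamma^2u(e)$. Other differences of $g$ are estimated as sums of such marginals.

Each $s\in X$ has a *price* $p(s)$, set to $4\gamma u(s)$ on insertion. Prices track the costs
$$c(s)=\ell(s)+4\gamma u(s).$$
To *check* $s$, compute an estimate $\hat c\in[c(s),\beta c(s)]$. If $p(s)<\hat c$, raise $p(s)$ to $\beta\hat c$. A checked price is at least $c(s)$, and a price that has just been raised is at most $\beta^2c(s)$.

Start with $X=\emptyset$. Each step is chosen uniformly from $n+1$ possibilities: a single step at one of the $n$ elements, or a pair step.

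**Single step at $e$.** If $e\in X$, do nothing. Otherwise proceed as follows.

1. For each $i$, list the $k$ cheapest elements of $C_i(X,e)-e$, or all of them if there are fewer. The list is empty if $X+e\in\mathcal I_i$. Check the listed elements. Repeat this operation until no price is raised.
2. A set $Z$ of at most two listed elements is a *candidate* if $X-Z+e$ is common independent. Its score is the estimated value of $g(X-Z+e)-g(X)$, minus $2\gamma u(Z+e)$.
3. If the best score is positive, perform that exchange.

**Pair step.** Here $X$ denotes the set at the start of the step, and $A$ denotes the elements inserted so far in the step.

1. Check all of $X$, and let $\prec$ order it by increasing price. Sample $R=X[\lambda]$.
2. For each $e\notin X$ whose two circuits exist and meet $R$, let $d_i(e)$ be the first element of $C_i(X,e)\cap R$. For $s\ne s'$, let $E(s,s')=\{e:d_1(e)=s,\ d_2(e)=s'\}$.
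3. Process the pairs $\{s,s'\}$ for which both $E(s,s')$ and $E(s',s)$ are nonempty. Skip a pair if one of its elements has already been removed. Otherwise:
   - Choose $a^*\in E(s,s')$ and $b^*\in E(s',s)$, each maximizing the estimate of $g(e\mid X\cup A)-7\gamma u(e)$ in its class.
   - Consider the sets $B=\{a,b\}$ with $a\in E(s,s')$, $b\in E(s',s)$, and $a=a^*$ or $b=b^*$. Score each by the estimate of $g(B\mid X\cup A)-2\gamma u(B)$.
   - If the best score exceeds the estimate of $g(\{s,s'\}\mid X\setminus R)+2\gamma u(\{s,s'\})$, replace $s,s'$ by the best $B$.
4. Reset every price $p(s)$ to $4\gamma u(s)$.

The pair step preserves independence. In $M_i$, the removed elements are exactly the distinct elements $d_i(e)$ for $e\in A$. Perform these swaps in increasing order of $d_i(e)$. No earlier removal lies in $C_i(X,e)$, so each swap is valid.

In either kind of step, an exchange increases $g$ by at least $\gamma$ times the total $u$-value of the elements it inserts and removes. For a pair step this follows from submodularity, because the current set lies between $X\setminus R$ and $X\cup A$.

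## 6 One step, proved by charging exchanges

Prices may become too high as $X$ changes. We account for this by setting
$$\Xi=\sum_{s\in X}\big(p(s)-\beta^2c(s)\big)^+,\qquad\Psi=g(X)-\tfrac{\gamma^2}4\,\Xi.$$

**Lemma 6.** *There are an absolute constant $C_0$ and a constant $C_\gamma$ depending only on $\gamma$ such that, from any state, the next step satisfies*
$$\mathrm{OPT}-\rho f(X)-C_0\gamma U\le C_\gamma(n+1)\,\mathbb E[\Psi'-\Psi].$$

*Proof.* Imagine running each of the $n+1$ possible steps separately from the current state. Let $G_e\ge0$ be the increase of $g$ in the single step at $e$, and let $G_*\ge0$ be its increase in the pair step.

Checks do not change $\Xi$, and removals cannot increase it. By (ii), an insertion of $e$ in a single step increases $\Xi$ by at most $\beta^2u(e)/\gamma\le2G_e/\gamma^2$. A pair step resets $\Xi$ to zero. Therefore
$$(n+1)\,\mathbb E[\Psi'-\Psi]\ge\tfrac12\sum_e\mathbb EG_e+\mathbb EG_*+\tfrac{\gamma^2}4\,\Xi.\tag{4}$$

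Put $\bar p=\max\{p,\beta^2c\}$. No check in any of these steps takes a price above $\bar p$. Condition on the prices $p^+$ and the order $\prec$ obtained at the start of the pair step. They satisfy $p^+\le\bar p\le\beta^2p^+$.

Fix partners $s_1(o),s_2(o)$ for $o\in O\setminus X$. Terms involving a missing partner are read as zero. Call $o$ *rigid* if the following conditions all hold:

- both partners exist;
- $s_1(o)\notin C_2(X,o)$ and $s_2(o)\notin C_1(X,o)$;
- each $s_i(o)$ is among the first $k$ elements of $C_i(X,o)-o$ under $\prec$.

**Single steps.** Abbreviate $s_i=s_i(o)$. We claim that
$$g(o\mid X)\le\ell(s_1)+\ell(s_2)+\mathbf 1[o\text{ rigid}]\,\omega(s_1,s_2)+G_o+\mathrm{err}(o),\tag{5}$$
where
$$\mathrm{err}(o)=3\gamma u(o)+\sum_i\big(\beta^2\bar p(s_i)-\ell(s_i)\big)\ge0.$$
Each element is a partner at most twice, so the errors sum to $O(\gamma U+\Xi)$, with an absolute constant.

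To prove the claim, note that every candidate $Z$ gives
$$G_o\ge g(o\mid X)-g(Z\mid X-Z)-3\gamma u(Z+o).$$
There are two cases.

- Suppose some final list, say the first, has $k$ elements, all priced at most $\beta^2\bar p(s_1)$. If the second list is empty, take $Z$ to consist of any listed element. Otherwise let $d_2$ be the cheapest element of the second list, so that $c(d_2)\le\bar p(s_2)$. By (ii), some $d_1\ne d_2$ in the first list has $\omega(d_1,d_2)\le u(d_2)/(\gamma(k-1))\le\gamma u(d_2)$. For $Z=\{d_1,d_2\}$ we obtain $g(Z\mid X-Z)+3\gamma u(Z)\le c(d_1)+c(d_2)$. In either situation, (5) holds without an overlap term.

- Suppose neither list has this property. Then each existing partner is listed. It is also among the first $k$ circuit elements under $\prec$, since otherwise $k$ circuit elements would have $\bar p\le\beta^2p^+(s_i)\le\beta^2\bar p(s_i)$. Hence the set of partners is a candidate. If $o$ is not rigid, then a partner is missing or lies in both circuits, so a subset of size at most one is also a candidate. Again (5) holds.

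**The pair step.** Call rigid elements $o,o'$ *twins* if $s_1(o)=s_2(o')$ and $s_2(o)=s_1(o')$. List the twin pairs as $B_1,B_2,\dots$, and let $S_j=\{s_j,s_j'\}$ be the partners of $B_j$. The sets $S_j$ are pairwise disjoint. With $t\sim\nu$, put
$$u_j=u(B_j\cup S_j),\qquad l_j=g(S_j\mid X-S_j),\qquad y_j=\mathbb E\bar f(B_j\mid X[t]\cup B_1\cup\dots\cup B_{j-1}),$$
$$z_j=\min\big\{(y_j-\tfrac32l_j)^+,\ 2\omega(s_j,s_j')\big\}.$$
We will show that
$$\sum_jz_j\le16\gamma U+\frac{4}{\gamma\lambda^2}\,\mathbb EG_*.\tag{6}$$

Call $j$ *available* if $R$ contains $S_j$ and avoids every element preceding a partner in its circuit, for all four circuits of $B_j$. Rigidity ensures that there are at most $4k$ such elements and that none lies in $S_j$. So availability has probability at least $\lambda^2/2$. Put $l_j'=g(S_j\mid X\setminus R)$. On availability $l_j'\ge l_j$, and two applications of (iii) give
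$$\mathbb E[\,l_j'-l_j\mid j\text{ available}\,]\le\gamma u_j.\tag{7}$$

Suppose $j$ is available and both elements of $S_j$ survive the step. Then $S_j$ was examined and rejected, with $o$ in one class and $o'$ in the other. Name them so that $o$ is in the class of $a^*$. For the function $g'=g(\cdot\mid X\cup A)$ used at that moment, monotonicity and submodularity give
$$g'(\{a^*,b^*\})+g'(\{o,b^*\})+g'(\{a^*,o'\})\ge g'(B_j)+g'(a^*)+g'(b^*).$$
The choice of $a^*$ gives $g'(a^*)-6\gamma u(a^*)\ge g'(o)-8\gamma u(o)$, and the same holds for $b^*$ and $o'$. The three scores therefore sum to at least $2g'(B_j)-11\gamma u(B_j)$. Since the exchange was rejected, and $A$ only grows, the final set $A$ satisfies
$$g(B_j\mid X\cup A)\le\tfrac32l_j'+6\gamma u_j.\tag{8}$$
For these indices $B_j\cap A=\emptyset$. By submodularity and (i), any collection of them satisfies
$$\sum y_j\le u(A)+\sum g(B_j\mid X\cup A).\tag{9}$$

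If instead an element of $S_j$ is removed, then $z_j$ is at most twice its $u$-value. The inserted and removed elements have total $u$-value at most $G_*/\gamma$. Let $J=\{j:z_j\ge8\gamma u_j\}$. For $j\in J$ we have $z_j\le y_j-\frac32l_j$, so (8) and (9) yield
$$\sum_{j\in J\text{ available}}\big(z_j-\tfrac32(l_j'-l_j)-6\gamma u_j\big)\le2G_*/\gamma.$$
Taking expectations and using (7) gives
$$\frac{\lambda^2}2\sum_{j\in J}(z_j-8\gamma u_j)\le2\,\mathbb EG_*/\gamma.$$
Since $\sum_ju_j\le2U$, this proves (6).

**Adding the charges.** Let $O'$ consist of the elements of $O\setminus X$ that have no twin. Submodularity and (i) give
$$(1-\gamma)\mathrm{OPT}\le\mathbb E\bar f(X[t])+\sum_{s\in O\cap X}\ell(s)+\sum_{o\in O'}g(o\mid X)+\sum_jy_j.\tag{10}$$

For $o\in O'$, apply (5). Charge each partner its own $\ell$-value and half of any overlap term. An element is charged at most twice. If both charges include an overlap, the two other partners are distinct, since otherwise the charging elements would be twins. These charges have the first form in Lemma 5.

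For $B_j=\{o,o'\}$, we have $y_j\le g(o\mid X)+g(o'\mid X)$. Inequality (5) and the definition of $z_j$ then imply
$$y_j\le\max\big\{2\ell(s_j)+2\ell(s_j'),\ \tfrac32l_j\big\}+z_j+\sum_{o\in B_j}\big(G_o+\mathrm{err}(o)\big).$$
Either term of the maximum splits into charges to $s_j$ and $s_j'$ allowed by Lemma 5. These two elements receive no other charge. Elements of $O\cap X$ receive only $\ell(s)$.

Apply Lemma 5 to (10), use (6) and $\mathrm{OPT}\le U$, and take expectations. We obtain
$$\mathrm{OPT}\le\rho f(X)+O(\gamma U+\Xi)+\sum_e\mathbb EG_e+\frac4{\gamma\lambda^2}\,\mathbb EG_*.$$
Comparison with (4) completes the proof. ∎

## 7 One summation and the query count

We prove Theorem 1. Run $\lceil(n+1)C_\gamma/\gamma\rceil$ steps and return the visited set with the largest $f$-value. Initially $\Psi=0$, and always $\Psi\le u(X)\le U$. Summing Lemma 6 shows that the output has expected value at least $\mathrm{OPT}/\rho-O(\gamma U)$.

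For the query count, treat $\gamma$ as a constant. The expected number of pair steps is $O(1)$. Stop early if their number exceeds $1/\gamma$ times this expectation, which happens with probability at most $\gamma$.

There are then $O(n)$ price initializations, including resets. Each raise multiplies a price by at least $\beta$, and prices stay between $4\gamma u(s)$ and $2u(s)$. So there are $O(n)$ raises and $O(n)$ list computations. In a pair step, each element belongs to at most one class. The whole execution therefore uses $O(n)$ estimates and $O(n)$ binary searches.

By (i) and Hoeffding's inequality, $O(\log(2n))$ samples per estimate make all estimates accurate with probability at least $1-\gamma$. Feasibility and the query bound do not depend on this event. Couple the execution with an untruncated one in which every inaccurate estimate is replaced by its true value. The two agree with probability at least $1-2\gamma$, so the additional expected loss is at most $2\gamma U$.

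Finally, take $\delta=\sqrt\gamma$ in Lemma 3. By (2), the ratio is $1/\rho-O(\sqrt\gamma)$, with an absolute implied constant. Since $\rho<11/4$, a sufficiently small constant $\gamma$ gives ratio at least $4/11$ with $O(n\log(2n))$ queries. ∎

## A The two integral inequalities

We prove Lemma 5. For $s\in X$, put $m(t)=\mathbb E\bar f(s\mid(X-s)[t])$, and let $N(t)=\nu([t,1])$. The functions $m$ sum over $s$ to the derivative of $\mathbb E\bar f(X[t])$. Thus the integrals $\int_0^1m\,dt$ sum to $\bar f(X)\le f(X)$, and the integrals $\int_0^1Nm\,dt$ sum to $\int\mathbb E\bar f(X[t])\,\nu(dt)$. It suffices to show that the charge of $s$ is at most
$$\int_0^1(\rho-N)\,m\,dt.$$

Let $v$ be the density of the continuous part of $\nu$. We have
$$(1-t)\big(\rho-N(t)-v(t)\big)\ge v(t).\tag{11}$$
For $t\le3/7$, the left side is $(1-t)(0.998+0.75t)\ge0.753$. For larger $t$, the right side is zero.

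The moments $\mu_j=\int t^j\,\nu(dt)$ satisfy $\int_0^1t^{j-1}N\,dt=\mu_j/j$. Their values are
$$\mu_1=\tfrac{293}{392}<0.7475,\qquad\mu_2=\tfrac{479}{686}>0.698,\qquad\mu_3=\tfrac{26311}{38416}>0.684.$$

**Two distinct neighbours.** If an overlap term is absent, use a dummy element on which $f$ does not depend. Let $m_j(t)$ be the expected marginal of $s$, conditioned on exactly $j$ of $a,b$ being present. The functions $m_0\ge m_1\ge m_2\ge0$ are nonincreasing, and
$$m=(1-t)^2m_0+2t(1-t)m_1+t^2m_2.$$
The charge is at most $\int(m+\tilde m)\,d\nu$, where $\tilde m=(1-t)m_0+tm_1$. So we need
$$\int_0^1\big((\rho-N-v)m-v\tilde m\big)\,dt\ge\tfrac{19}{28}\big(m_1(1)+m_2(1)\big).$$
By (11), each $m_j$ has a nonnegative coefficient in the integrand. We may therefore lower $m_0$ and $m_1$ to the constant $m_1(1)$, and $m_2$ to the constant $m_2(1)$. By linearity, only the constant triples $(1,1,1)$ and $(1,1,0)$ remain. They require, respectively,
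$$\rho\ge2+\mu_1,\qquad\tfrac23\rho\ge2+\mu_1-\mu_2-\tfrac13\mu_3.$$
The right sides are below $2.7475$ and $1.822$. The left sides are $2.748$ and $1.832$.

**One neighbour.** Now condition only on whether $a$ is present. Then $m=(1-t)m_0+tm_1$, and the charge is at most $\frac34\int(m+m_0)\,d\nu$. Inequality (11) again gives nonnegative coefficients in the integrand. The same reduction leaves the constant pairs $(1,1)$ and $(1,0)$. They require
$$\rho\ge\tfrac32+\mu_1,\qquad\tfrac12\rho\ge\tfrac32+\tfrac14\mu_1-\tfrac12\mu_2.$$
The first is immediate. In the second, the right side is below $1.338$ and the left side is $1.374$. ∎

## References

[1] T. Terao. A faster auction algorithm for weighted matroid intersection. arXiv:2610.00920, 2026, and the accompanying manuscript with a simplified analysis.

[2] C.-C. Huang and Y. Kobayashi. Auction-based algorithms for matroid intersection: near-linear query complexity and constant-pass semi-streaming. arXiv:2609.38685, 2026.

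[3] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8, 1978.

[4] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. SODA 2014.

[5] J. Lee, M. Sviridenko and J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research* 35, 2010.

[6] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák and R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.

[7] T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

[8] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing* 43, 2014.

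[9] N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. FOCS 2024.

[10] N. Buchbinder, M. Feldman and R. Schwartz. Comparing apples and oranges: query trade-off in submodular maximization. *Mathematics of Operations Research* 42, 2017.

[11] M. Feldman, C. Harshaw and A. Karbasi. Greed is good: near-optimal submodular maximization via greedy optimization. COLT 2017.

[12] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[13] A. Frank. A weighted matroid intersection algorithm. *Journal of Algorithms* 2, 1981.

[14] F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* 87, 1999.

[15] D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla and S. C.-w. Wong. Faster matroid intersection. FOCS 2019. See also H. L. Nguyễn, A note on Cunningham's algorithm for matroid intersection, 2019.

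[16] M. E. Yaari. The dual theory of choice under risk. *Econometrica* 55, 1987.

[17] R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society* 1, 1969.
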